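# A Short Convergence Proof for Distributed Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed distillation lets devices with different model architectures train together by exchanging predictions on a public dataset. Bistritz, Mann and Bambos proved that, for smooth non-convex losses and any strongly connected directed network, the gradient of every device's distillation loss tends to zero with probability 1. Their proof first obtains a rate of consensus and then invokes an almost-supermartingale theorem and a result on real sequences. We give a short, self-contained proof that needs none of these steps. Once the squared disagreement between devices is added to the Lyapunov function, a single telescoping inequality controls the whole algorithm. The cube of the gradient norm then has summable increments, which gives convergence. The proof covers the full theorem and shows that one of its step-size assumptions can be dropped.

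## 1 Introduction

Devices that hold private data can benefit from training together, but exchanging model weights is expensive and requires a common architecture. The Distributed Distillation (D-Distillation) algorithm of Bistritz, Mann and Bambos [1] exchanges predictions instead. Each device estimates the network's average prediction on an unlabeled reference dataset, mixes this estimate with those of its neighbors, and trains its model toward the result.

The main theorem of [1] says that this local procedure achieves a global goal. Each device's loss penalizes deviation from the average prediction of *all* devices, and its gradient vanishes almost surely. The difficulty is that the devices hold different estimates of that average, so their stochastic gradients are biased. In [1], the bias is controlled by proving that the mean squared disagreement at time $t$ is $O(\eta_{t-1}^2)$, where $\eta_t$ is the step size. This takes a spectral analysis of the network, an induction with tuned constants, and an assumption on the ratios $\eta_{t+1}/\eta_t$.

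### 1.1 A Single Drift Inequality

We show that consensus does not have to be established first. Let $d_t$ measure the disagreement at time $t$. In one iteration, the bias costs $O(\eta_t d_t)$ in the Lyapunov function of [1], while mixing removes a fixed fraction of $d_t^2$ in expectation. If we add $d_t^2$ to the Lyapunov function, the gain pays for the cost within the same iteration, up to a summable $O(\eta_t^2)$.

Telescoping gives $\sum_t\eta_ta_t^2<\infty$ almost surely, where $a_t$ is the relevant gradient norm. Since $a_t$ moves by $O(\eta_t)$ per iteration, $a_t^3$ moves by $O(\eta_ta_t^2+\eta_t^3)$, which is summable. Hence $a_t$ converges, and its limit can only be zero.

### 1.2 Previous Work

The algorithm, the theorem and the function $\Phi$ in (7) are due to [1], as is the reduction of the theorem to $\nabla\Phi\to0$. We know of no other proof of this theorem. Fang et al. [2] recently analyzed a different, asynchronous distillation algorithm with a constant step size. They obtain time-averaged convergence to a neighborhood under additional realizability assumptions.

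Both of our main devices have precedents. Pairing a descent inequality with a disagreement recursion is standard for decentralized SGD [3], and Lyapunov functions containing a disagreement term appear in [2, 4]. The cube argument is a discrete version of Tao's alternative to Barbălat's lemma [5]; see also [6, Section 2]. It replaces sequence lemmas such as [7, Proposition 2]. Our contribution is to combine these ideas into an elementary proof for D-Distillation under weaker assumptions. We use no general convergence theorem for stochastic algorithms, such as [8, 9], and no lemma of [1].

## 2 Problem Formulation

We work in the model of [1]. There are $N\ge2$ devices and $K$ classes, and $\Delta^K\subset\mathbb R^K$ is the probability simplex. Device $n$ holds a private set $\mathcal D_n$ of $M_n$ points $\tilde x$ with labels $y(\tilde x)\in\Delta^K$. All devices share a set $\mathcal D_r$ of $Q$ unlabeled reference points.

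The model of device $n$ has parameters $\theta^n\in\mathbb R^{p_n}$ and maps an input $x$ to a soft-decision $s(\theta^n,x)\in\Delta^K$, with Jacobian $\nabla s(\theta^n,x)\in\mathbb R^{K\times p_n}$. The function $s$ may differ between devices, and its first argument indicates which one is meant. We write $\theta=(\theta^1,\dots,\theta^N)$ and $\bar s(\theta,x)=\frac1N\sum_n s(\theta^n,x)$. Given a loss $\mathcal L:\Delta^K\times\Delta^K\to[0,\infty)$, the local loss of device $n$ is

$$\mathcal L_n(\theta^n)=\sum_{\tilde x\in\mathcal D_n}\mathcal L\big(s(\theta^n,\tilde x),y(\tilde x)\big).\tag{1}$$

**Definition 1.** For $\beta>0$, the distillation loss of device $n$ is

$$\mathcal L_{\mathrm{dist},n}(\theta)=\mathcal L_n(\theta^n)+\frac{\beta}{N-1}\sum_{x\in\mathcal D_r}\|\bar s(\theta,x)-s(\theta^n,x)\|^2.\tag{2}$$

**Definition 2.** A communication matrix is a doubly stochastic $N\times N$ matrix $W=\{w_{m,n}\}$ with positive diagonal such that the directed graph with edges $\{(m,n):w_{m,n}>0\}$ is strongly connected.

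## 3 Distributed Distillation Algorithm

For each $x\in\mathcal D_r$, device $n$ stores a *network soft-decision* $z^n(x)\in\mathbb R^K$, which is its estimate of $\bar s(\theta,x)$.

---

**Algorithm 1** Distributed Distillation [1]

**Initialization:** Fix arbitrary $\theta_1^n$ and $z_1^n(x)$, a communication matrix $W$, a parameter $\beta>0$, a batch size $1\le b\le Q$, and step sizes $\eta_t\ge0$.

**For $t=1,2,\dots$,** draw a common random batch $\mathcal S_t^r\subseteq\mathcal D_r$ of size $b$. Each device $n$ then performs:

1. **Communication:** Obtain $z_t^m(x)$ for all $x\in\mathcal S_t^r$ and all $m$ with $w_{m,n}>0$.

2. **Training:** Draw a nonempty random batch $\mathcal S_t^n\subseteq\mathcal D_n$, compute $h_t^n=\frac{M_n}{|\mathcal S_t^n|}\sum_{\tilde x\in\mathcal S_t^n}\nabla_{\theta^n}\mathcal L(s(\theta_t^n,\tilde x),y(\tilde x))$, and set

$$\theta_{t+1}^n=\theta_t^n-\eta_th_t^n-\eta_t\frac{2\beta Q}{Nb}\sum_{x\in\mathcal S_t^r}\nabla s(\theta_t^n,x)^T\big(s(\theta_t^n,x)-z_t^n(x)\big).\tag{3}$$

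3. **Consensus:** Leave $z^n(x)$ unchanged for $x\notin\mathcal S_t^r$. For $x\in\mathcal S_t^r$, set

$$z_{t+1}^n(x)=\sum_{m=1}^Nw_{m,n}z_t^m(x)-2\beta\eta_t\big(z_t^n(x)-s(\theta_t^n,x)\big).\tag{4}$$

---

Let $\mathbb E_t$ denote expectation given all batches drawn before iteration $t$, and let $\chi_t(x)$ be the indicator of $x\in\mathcal S_t^r$. As in [1, Eqs. (17) and (24)], the random batches are unbiased given the past:

$$\mathbb E_t\{\chi_t(x)\}=q\triangleq b/Q,\qquad\mathbb E_t\{h_t^n\}=\nabla\mathcal L_n(\theta_t^n).\tag{5}$$

The following is Theorem 3 of [1], without its assumption that $\lim_t\eta_{t+1}/\eta_t$ exists. It is proved in Section 8 of the Appendix.

**Theorem 3.** *Suppose that every $s(\cdot,x)$ is Lipschitz with a Lipschitz Jacobian, and that $\mathcal L$ is twice continuously differentiable on $\Delta^K\times\Delta^K$. Run Algorithm 1 with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then with probability 1, for every $n$,*

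$$\lim_{t\to\infty}\big\|\nabla_{\theta^n}\mathcal L_{\mathrm{dist},n}(\theta_t)\big\|=0.\tag{6}$$

### 3.1 Comparison with the Original Proof

The table shows what replaces each part of the original argument.

| | Proof in [1] | This proof |
|---|---|---|
| Network | Three spectral estimates, via Perron–Frobenius and Kronecker products | One variance identity |
| Bias | Consensus rate by induction, then a summability estimate | Absorbed in each iteration by completing a square |
| Probability | Robbins–Siegmund theorem [8] | Expectation of one telescoping sum |
| Passage to the limit | Quoted result on sequences | One inequality for $a_t^3$ |
| Limit of $\eta_{t+1}/\eta_t$ | Assumed to exist | Not needed |

We also account for two details of the algorithm. First, (4) is applied only to the sampled points, whereas [1, Eqs. (10) and (36)] apply it to all of $\mathcal D_r$. Our proof covers that variant too, by replacing $\chi_t$ with $1$ in the updates of $z$. Second, (4) can leave the simplex while $2\beta\eta_t>w_{n,n}$, so we do not assume that the network soft-decisions are probability vectors.

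## 4 Convergence Analysis

This section states the two lemmas behind Theorem 3, under its assumptions. Their proofs are in the Appendix.

For $v=(v(x))_{x\in\mathcal D_r}$ with $v(x)\in\mathbb R^K$, the Lyapunov function of [1] is

$$\Phi(\theta,v)=\sum_{n=1}^N\mathcal L_n(\theta^n)+\frac\beta N\sum_{n=1}^N\sum_{x\in\mathcal D_r}\|v(x)-s(\theta^n,x)\|^2.\tag{7}$$

Its partial gradients are

$$\begin{aligned}\nabla_{\theta^n}\Phi&=\nabla\mathcal L_n(\theta^n)+\frac{2\beta}N\sum_{x\in\mathcal D_r}\nabla s(\theta^n,x)^T\big(s(\theta^n,x)-v(x)\big),\\ \nabla_{v(x)}\Phi&=2\beta\big(v(x)-\bar s(\theta,x)\big).\end{aligned}\tag{8}$$

Let $\bar z_t(x)=\frac1N\sum_nz_t^n(x)$ and $u_t=(\theta_t,\bar z_t)$. We track three nonnegative quantities: the gradient norm, the disagreement, and the augmented Lyapunov function,

$$a_t=\|\nabla\Phi(u_t)\|,\qquad d_t=\Big(\sum_{n=1}^N\sum_{x\in\mathcal D_r}\|z_t^n(x)-\bar z_t(x)\|^2\Big)^{1/2},\qquad V_t=\Phi(u_t)+d_t^2.\tag{9}$$

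The first lemma describes one iteration of the algorithm.

**Lemma 4.** *There are deterministic constants $t_0$ and $c,C>0$ such that for all $t\ge t_0$,*

$$\mathbb E_t\{V_{t+1}\}\le V_t-q\eta_ta_t^2-cd_t^2+C\eta_t^2,\tag{10}$$

$$|a_{t+1}-a_t|\le C\eta_t.\tag{11}$$

The second lemma is deterministic, and we apply it to each sample path.

**Lemma 5.** *If a nonnegative sequence $\{a_t\}_{t\ge t_0}$ satisfies (11) and $\sum_t\eta_ta_t^2<\infty$, then $a_t\to0$.*

## 5 Conclusions

The convergence of D-Distillation follows from one drift inequality and one estimate on real sequences. No rate of consensus is needed, so the two classical step-size conditions suffice. The network enters only through double stochasticity and the strict contraction of zero-sum vectors.

## Broader Impact

This work leaves the algorithm unchanged. Its purpose is to make an existing guarantee easier to verify and adapt.

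---

# Appendix

## 6 Proof of Lemma 4

*Proof.* Since $\eta_t\to0$, we can choose $t_0$ such that $2\beta\eta_t\le\min_nw_{n,n}$ for all $t\ge t_0$. Below, $t\ge t_0$, and the constants in $O(\cdot)$ are deterministic and independent of $t$.

**Boundedness.** There are finitely many possible batch histories before time $t_0$. Hence some fixed ball $B\subset\mathbb R^K$ contains $\Delta^K$ and every possible value of every $z_{t_0}^n(x)$. By the choice of $t_0$, the right side of (4) is a convex combination of the $z_t^m(x)$ and $s(\theta_t^n,x)$. So all $z_t^n(x)$ remain in $B$, and $u_t$ remains in the convex set $U=\mathbb R^{p_1+\dots+p_N}\times B^Q$.

The maps $s$ and $\nabla s$ are Lipschitz by assumption. They are also bounded, the first because it takes values in $\Delta^K$ and the second because $s$ is Lipschitz. The map $\nabla_s\mathcal L(\cdot,y)$ is bounded and Lipschitz because it is continuously differentiable on the compact convex set $\Delta^K$. Sums, products and compositions of bounded Lipschitz maps are bounded and Lipschitz. By (8) and the chain rule $\nabla\mathcal L_n=\sum_{\tilde x}(\nabla s)^T\nabla_s\mathcal L$, it follows that $\nabla\Phi$ is bounded and Lipschitz on $U$. The factors multiplying $\eta_t$ in (3) and (4) are bounded for the same reasons.

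**Change in $\Phi$.** The rows of $W$ sum to 1, so averaging the consensus step over $n$ gives

$$\bar z_{t+1}(x)-\bar z_t(x)=-\eta_t\chi_t(x)\nabla_{v(x)}\Phi(u_t).\tag{12}$$

With (3), this shows that $\|u_{t+1}-u_t\|=O(\eta_t)$. Since $\nabla\Phi$ is Lipschitz on $U$, we obtain (11), and the mean value theorem gives

$$\Phi(u_{t+1})=\Phi(u_t)+\langle\nabla\Phi(u_t),u_{t+1}-u_t\rangle+O(\eta_t^2).\tag{13}$$

By (3), (5) and (8),

$$\mathbb E_t\{\theta_{t+1}^n-\theta_t^n\}=-\eta_t\nabla_{\theta^n}\Phi(u_t)+\underbrace{\eta_t\frac{2\beta}N\sum_{x\in\mathcal D_r}\nabla s(\theta_t^n,x)^T\big(z_t^n(x)-\bar z_t(x)\big)}_{O(\eta_td_t)}.$$

By (5) and (12), $\mathbb E_t\{\bar z_{t+1}-\bar z_t\}=-q\eta_t\nabla_v\Phi(u_t)$. Apply $\mathbb E_t$ to (13) and substitute these two expressions. Since $q\le1$ and $\nabla\Phi$ is bounded on $U$,

$$\mathbb E_t\{\Phi(u_{t+1})\}\le\Phi(u_t)-q\eta_ta_t^2+O(\eta_td_t+\eta_t^2).\tag{14}$$

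**Change in $d_t^2$.** Let $R_t(x)$ be the $K\times N$ matrix with columns $z_t^n(x)-\bar z_t(x)$, so that $d_t^2=\sum_x\|R_t(x)\|_F^2$ in the Frobenius norm. If $x\notin\mathcal S_t^r$, then $R_{t+1}(x)=R_t(x)$. If $x\in\mathcal S_t^r$, then (4), (12) and the fact that the columns of $W$ sum to 1 give

$$R_{t+1}(x)=R_t(x)W+O(\eta_t).$$

Each row of $R_t(x)$ sums to zero, so Lemma 6 below gives $\|R_t(x)W\|_F^2\le(1-\gamma)\|R_t(x)\|_F^2$ for a constant $\gamma>0$. Expanding the square, we have in both cases

$$\|R_{t+1}(x)\|_F^2\le\big(1-\gamma\chi_t(x)\big)\|R_t(x)\|_F^2+O(\eta_td_t+\eta_t^2).$$

Summing over $x$ and applying $\mathbb E_t$ yields

$$\mathbb E_t\{d_{t+1}^2\}\le d_t^2-q\gamma d_t^2+O(\eta_td_t+\eta_t^2).\tag{15}$$

Now add (14) and (15). The total error is at most $A(\eta_td_t+\eta_t^2)$ for some constant $A$, and

$$A\eta_td_t\le\frac{q\gamma}2d_t^2+\frac{A^2}{2q\gamma}\eta_t^2.$$

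This proves (10) with $c=q\gamma/2$. $\square$

## 7 Proof of Lemma 5

*Proof.* By (11),

$$|a_{t+1}^3-a_t^3|\le3|a_{t+1}-a_t|\max\{a_t,a_{t+1}\}^2\le3C\eta_t(a_t+C\eta_t)^2\le6C\eta_ta_t^2+6C^3\eta_t^3.$$

The right side is summable, so $a_t^3$ converges, and hence so does $a_t$. Since $\sum_t\eta_t=\infty$, a positive limit would contradict $\sum_t\eta_ta_t^2<\infty$. $\square$

## 8 Proof of Theorem 3

*Proof.* Each $V_t$ is nonnegative and takes finitely many values. Take expectations in (10) and telescope. By monotone convergence,

$$\mathbb E\Big\{\sum_{t\ge t_0}\big(q\eta_ta_t^2+cd_t^2\big)\Big\}\le\mathbb E\{V_{t_0}\}+C\sum_{t\ge t_0}\eta_t^2<\infty.\tag{16}$$

Thus, with probability 1, $\sum_t\eta_ta_t^2<\infty$, and then $a_t\to0$ by (11) and Lemma 5.

It remains to differentiate (2). The Jacobian of $s(\theta^n,x)-\bar s(\theta,x)$ with respect to $\theta^n$ is $\frac{N-1}N\nabla s(\theta^n,x)$. Using (8) in the second line, we get

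$$\begin{aligned}\nabla_{\theta^n}\mathcal L_{\mathrm{dist},n}(\theta_t)&=\nabla\mathcal L_n(\theta_t^n)+\frac{2\beta}N\sum_{x\in\mathcal D_r}\nabla s(\theta_t^n,x)^T\big(s(\theta_t^n,x)-\bar s(\theta_t,x)\big)\\&=\nabla_{\theta^n}\Phi(u_t)+\frac1N\sum_{x\in\mathcal D_r}\nabla s(\theta_t^n,x)^T\,\nabla_{v(x)}\Phi(u_t).\end{aligned}$$

Since $\nabla s$ is bounded, this vector is $O(a_t)$, which proves (6). $\square$

*Remark.* Consensus follows as a by-product. By (16), $d_t\to0$ almost surely, and by (8), $\|z_t^n(x)-\bar s(\theta_t,x)\|\le d_t+a_t/(2\beta)\to0$ for every $n$ and $x$.

## 9 Auxiliary Lemma

This standard contraction property was used in the proof of Lemma 4.

**Lemma 6.** *For every communication matrix $W$ there is $\gamma\in(0,1]$ such that $\|rW\|^2\le(1-\gamma)\|r\|^2$ for all row vectors $r\in\mathbb R^N$ with $\sum_nr_n=0$.*

*Proof.* Expanding the squares and using double stochasticity gives

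$$\sum_{m,n}w_{m,n}\big(r_m-(rW)_n\big)^2=\|r\|^2-\|rW\|^2.$$

If this nonnegative quantity vanishes, then $r_m=(rW)_n=r_n$ for every edge $(m,n)$, because $w_{m,n}>0$ and $w_{n,n}>0$. By connectivity, $r$ is then constant. The quantity is therefore positive on the compact set of zero-sum unit vectors. Take $\gamma$ to be its minimum on that set, and extend to all zero-sum vectors by scaling. $\square$
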